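\documentclass[conference,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{algorithmic}
\usepackage{algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{pro}[theorem]{Proposition}
\newenvironment{pf}{\begin{trivlist}\item[\hskip\labelsep{\bfseries Proof}]}{\hfill$\blacksquare$\end{trivlist}}

\begin{document}
\title{A Short Performance Analysis of Hybrid Placement for Video-on-Demand Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the hybrid content placement algorithm of Yang and Hajek, which divides a total storage budget among videos one copy at a time. They showed that it falls short of the best hybrid placement, with integer numbers of copies, by at most the largest gap between the service curve of the last video stored and its concave hull. We give a short, self-contained proof that uses only the order in which the algorithm takes marginal gains. The proof needs neither the shape of the hull nor a linear programming or duality argument, and it holds for arbitrary bounded service curves. The bound extends to fractional numbers of copies if the curves lie at or below their chords between consecutive steps of the algorithm, and it can fail otherwise.
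\end{abstract}

\section{Introduction}

In a video-on-demand (VoD) system with caches, a peer obtains as much of its video as it can from the caches it is connected to, and a central server supplies the rest. Cache storage is limited, so the operator must decide how many copies of each video to keep and in what form.

Two inexpensive policies are available for a single video: \textbf{1.}~Fixed fractional storage, in which every cache holds an equal coded fraction, and \textbf{2.}~Adaptive whole storage, in which complete copies go to caches chosen according to the requests. The first works well for popular videos and the second for unpopular ones. Yang and Hajek \cite{YH} proposed a hybrid that uses the better of the two for each video.

The hybrid service curve of a video, which gives the download rate as a function of the number of copies, need not be concave. The algorithm of \cite{YH} therefore allocates copies greedily according to the concave hulls of the curves, and stays with the same video in case of a tie. The main guarantee of that paper \cite[Proposition~6.1]{YH} bounds the loss by the largest gap between curve and hull for just one video, the last one stored. The loss is measured against the best hybrid placement under the same total storage constraint, with copies counted in integers as they are in the algorithm.

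Our objective is a simpler proof of this guarantee. It rests on one observation, used twice: the algorithm takes marginal gains in sorted order. Because of this, no other placement collects more gain. For the same reason, the tie rule lets the algorithm leave a video only where its gains strictly decrease, and there the hull must touch the curve, or else it could be lowered. The only property of the service curves that is needed is boundedness.

Section~\ref{sec:related} reviews earlier arguments, and Section~\ref{sec:model} gives the model and the algorithm. The entire proof is in Section~\ref{sec:analysis}. Section~\ref{sec:fractional} treats fractional numbers of copies, and Section~\ref{sec:con} concludes.

\section{Related Work}\label{sec:related}

Yang and Hajek \cite{YH} argue from the geometry of the two policies. One curve is concave and the other is linear until it saturates, so they cross at most once. A plot is used to observe that the hull bridges the crossing by a single segment, and the tie rule is used to exclude the interior of that segment for all videos but the last. Optimality of greedy allocation for concave curves is then invoked. We keep their two goals, namely optimality for the hulls and contact for all videos but one. We prove both in full, without crossings, segments, or concavity of the individual policies.

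Fox \cite{Fox} analyzed greedy marginal allocation for concave returns. Viewing it as selection of the largest entries of a table with sorted rows is also classical; see Ibaraki and Katoh \cite{IK}. The fact that a concave hull can bend only where it touches the function is familiar from optimal stopping \cite{DY} and underlies Oberman's obstacle problem for the convex envelope \cite{Oberman}. We borrow both ideas, and prove the little that is needed of each.

Sinha and Zoltners \cite{SZ} and Zemel \cite{Zemel} studied the multiple-choice knapsack problem, of which hybrid placement is a special case. The standard analysis passes to a linear relaxation, keeps the vertices of each upper hull, and solves a continuous knapsack problem on the segments between them, leaving at most one class split. Recent treatments are given by Shao \cite[Theorem~5]{Shao} and Pawlewicz \cite[Proposition~3]{Paw}. This is the closest general argument known to us. It yields the bound of \cite{YH} once runs of single-copy steps are matched with hull segments. Our proof works on the single-copy steps themselves, so the relaxation, the segments, and the matching are not needed.

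Aubin and Ekeland \cite{AE} bounded the duality gap of separable problems using the Shapley--Folkman theorem. Udell and Boyd \cite{UB} sharpened the bound using extreme points of the optimal set of the convexified problem. For one constraint, their result gives some solution whose loss is at most the largest hull gap of any one term. The guarantee considered here concerns a specified algorithm and a specified video.

Thus neither the bound nor the two underlying facts are new. The contribution is a direct derivation of the bound that omits the intermediate constructions above.

\section{Model and Assumptions}\label{sec:model}

We use the model of \cite{YH} with a single constraint on total storage. Videos have unit size and unit playback rate, and there are no bandwidth constraints.

\subsection{Problem Formulation}

The following notation is used:
\begin{itemize}
\item $H$: set of caches
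\item $L$: number of caches connected to each peer
\item $M$: finite, nonempty set of videos
\item $U_m$: set of peers requesting video $m$
\item $S$: total storage, a positive integer
\item $C_m\in\mathbb{Z}_+=\{0,1,2,\dots\}$: number of copies of video $m$
\item $f_{m,0}(c)=|U_m|\min\{Lc/|H|,1\}$: download rate from $c$ copies under fixed fractional storage
\item $f_{m,1}(c)$: download rate from $c$ copies under adaptive whole storage
\item $\theta(m)\in\{0,1\}$: policy used for video $m$
\end{itemize}

The curve $f_{m,1}$ may come from an optimal or a heuristic choice of caches, and may refer to one connection graph or to an average over graphs. In every case both curves take values in $[0,|U_m|]$. The hybrid placement problem is
\begin{eqnarray}\label{eqn:problem}
&\max& U(\mathbf{C},\boldsymbol{\theta})=\sum_{m\in M}f_{m,\theta(m)}(C_m)\\
\nonumber &\mbox{w.r.t.}& C_m\in\mathbb{Z}_+,\ \theta(m)\in\{0,1\},\ m\in M\\
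\nonumber &\mbox{s.t.}& \sum_{m\in M}C_m\le S,
\end{eqnarray}
and its optimal value is written $V^*$.

\subsection{Hybrid Placement Algorithm}

Put $f_m=\max\{f_{m,0},f_{m,1}\}$. A function on $\mathbb{Z}_+$ is concave if its increments are nonincreasing. The concave hull $\overline f_m$ is the least concave function on $\mathbb{Z}_+$ with $\overline f_m\ge f_m$. It exists for bounded $f_m$, as the pointwise infimum of all concave majorants. The gain of the $k$th copy and the hull gap are
\begin{align*}
g_m(k)&=\overline f_m(k)-\overline f_m(k-1),\qquad k\ge1,\\
\Delta(m)&=\sup_{c}\,\{\overline f_m(c)-f_m(c)\}.
\end{align*}

\begin{algorithm}
\caption{Hybrid placement (Yang and Hajek \cite{YH})}
\label{alg:hybrid}
\begin{algorithmic}[1]
\STATE Set $C_m=0$ for all $m\in M$
\FOR{$S$ iterations}
\STATE Choose $m$ maximizing $g_m(C_m+1)$. \emph{Tie rule:} if the video chosen in the preceding iteration is a maximizer, choose it again; otherwise choose any maximizer
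\STATE Increase $C_m$ by one
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\overline{\mathbf C}$ be the output of Algorithm~\ref{alg:hybrid} and $m^*$ the video it chooses last. Each video is stored by a policy $\overline\theta(m)$ that is best for $\overline C_m$ copies, so that
\begin{equation}\label{eqn:value}
U(\overline{\mathbf C},\overline{\boldsymbol\theta})=\sum_{m\in M}f_m(\overline C_m).
\end{equation}

\section{Hybrid Placement Policy Analysis}\label{sec:analysis}

The following proposition contains \cite[Proposition~6.1]{YH}.

\begin{pro}\label{pro:main}
For any bounded service curves on $\mathbb{Z}_+$ and any integer $S\ge1$, every run of Algorithm~\ref{alg:hybrid} satisfies
\[
V^*-U(\overline{\mathbf C},\overline{\boldsymbol\theta})
\le(\overline f_{m^*}-f_{m^*})(\overline C_{m^*})\le\Delta(m^*).
\]
\end{pro}

\begin{pf}
Write the gains in a table whose row $m$ is $g_m(1),g_m(2),\dots$. Each row is nonincreasing. No entry is negative, since that would send $\overline f_m$, and hence $f_m$, to $-\infty$. Each iteration compares the first untaken entries of the rows and takes the largest, so
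\begin{equation}\label{eqn:sorted}
\mbox{\emph{each iteration takes a largest untaken entry}}
\end{equation}
of the whole table. A feasible $\mathbf C$ uses at most $S$ entries, the first $C_m$ in row $m$, while $\overline{\mathbf C}$ uses the $S$ largest. The first $C_m$ entries of row $m$ sum to $\overline f_m(C_m)-\overline f_m(0)$. Therefore, for all feasible $(\mathbf C,\boldsymbol\theta)$,
\begin{equation}\label{eqn:upper}
U(\mathbf C,\boldsymbol\theta)\le\sum_m\overline f_m(C_m)\le\sum_m\overline f_m(\overline C_m).
\end{equation}

Now let $m\ne m^*$ and $c=\overline C_m$, and lower the single value $\overline f_m(c)$ by $\epsilon>0$. If $c=0$, this only raises the first entry of row $m$. If $c>0$, it moves $\epsilon$ from $g_m(c)$ to $g_m(c+1)$. In that case, right after taking $g_m(c)$ the algorithm took an entry $g$ of another row, so \eqref{eqn:sorted} and the tie rule give
\[
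g_m(c)\ \ge\ g\ >\ g_m(c+1).
\]
Either way, the row stays nonincreasing for all small $\epsilon$. But $\overline f_m$ is the least concave majorant of $f_m$, so there can be no room to lower it: $\overline f_m(c)=f_m(c)$. Subtracting \eqref{eqn:value} from \eqref{eqn:upper} thus leaves only the term for $m^*$ on the right.
\end{pf}

The added generality is relevant to the model, because optimal whole storage need not have a concave curve. Take seven caches $0,1,2,3,1',2',3'$ and six peers, connected to the pairs $\{0,i\}$ and $\{i,i'\}$ for $i=1,2,3$. The best one, two, and three caches serve $3$, $4$, and $6$ peers.

\section{Comparisons with Fractional Numbers of Copies}\label{sec:fractional}

The algorithm of \cite{YH} moves in unit steps, but the range of $C_m$ in the hybrid problem is left implicit there. This section, which is not needed for Proposition~\ref{pro:main}, considers real values of $C_m$.

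\subsection{Extension of the Bound}

\begin{pro}\label{pro:real}
Let $S\ge1$ be an integer. Suppose each $f_m$ is bounded on $[0,\infty)$ and lies at or below its chord on every interval $[k,k+1]$, $k\in\mathbb{Z}_+$. Then $V^*-U(\overline{\mathbf C},\overline{\boldsymbol\theta})\le\Delta(m^*)$ also holds when $V^*$, the hulls, and $\Delta$ are defined using real numbers of copies.
\end{pro}

\begin{pf}
The linear interpolation of the integer hull is concave, and by the chord condition it majorizes $f_m$. Every concave majorant of $f_m$ on $[0,\infty)$ dominates this interpolation at the integers, and hence everywhere. So the interpolation is the real hull, and the algorithm is unchanged.

A feasible real $\mathbf C$ now uses the table entries $g$ with weights $w\in[0,1]$ of total at most $S$. If $\lambda\ge0$ is the last entry taken by the algorithm, then
\[
\sum wg\le\lambda S+\sum\max\{g-\lambda,0\},
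\]
and by \eqref{eqn:sorted} the right side is the sum of the $S$ entries taken. Thus \eqref{eqn:upper} holds for real $\mathbf C$. The equalities $\overline f_m(\overline C_m)=f_m(\overline C_m)$ for $m\ne m^*$ are unaffected, and the bound follows.
\end{pf}

In the VoD model, extend $f_{m,1}$ to real arguments by linear interpolation, which corresponds to rounding the number of copies at random. The only breakpoint of $f_{m,0}$ is $|H|/L$, and a maximum of two linear functions lies at or below its chord. Hence Proposition~\ref{pro:real} applies whenever $L$ divides $|H|$. For any $L$, it applies after rescaling if the algorithm allocates storage in steps of $1/L$ of a copy.

\subsection{Examples Without the Chord Condition}

When $L$ does not divide $|H|$, the bound for unit steps can fail if either the competing placements or the hulls are taken over the reals. Both examples below use a given connection graph, with $L=2$ and $S=3$.

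First, let $|H|=3$ and take two videos, each requested by three peers, one for each pair of caches. Then $f_m(c)=\min\{2c,3\}$ and $\Delta(m)=0$. The algorithm achieves rate $5$, whereas $3/2$ copies of each video achieve rate $6$.

Second, let $|H|=5$. Video~1 has $14$ peers: one for each pair of caches, and one more for each pair containing the first cache. At $c=1,2,3$, whole storage gives $8,11,13$ and $f_1$ equals $8,11.2,14$. The real hull is $\min\{8c,4c+4,14\}$, with gains $8,4,2$. Videos~2 and~3 each have four peers sharing one pair of caches, so their curves are $\min\{4c,4\}$ and their gaps are zero. Run on the real hulls, the algorithm stores video~1 twice and then video~2 or~3, for a rate of $15.2$ with $\Delta(m^*)=0$. One copy of each video gives $16$.

The integer convention of Section~\ref{sec:model} therefore reflects a limitation of the bound itself, and not of the present proof.

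\section{Conclusion and Future Work}\label{sec:con}

For integer numbers of copies and bounded service curves, the guarantee of Yang and Hajek follows from the sorted order of the gains and the minimality of the concave hull. The proof sees the storage policies only through their maximum $f_m$, so it applies unchanged to a hybrid of any finite number of policies with bounded curves.

As in \cite{YH}, the benchmark is the best hybrid placement under a total storage constraint. The simulations of \cite{YH} indicate that the hybrid is also close to optimal adaptive fractional placement. That comparison, and the case of per-cache storage constraints, are not addressed by the bound and would need a separate analysis.

\end{document}
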